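\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\bf Harmonics Determine the Optimal Convergence Rate in\\ Non-Quadratic Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast first-order algorithms can track the minimizer of a smooth, strongly convex objective driven by $p$ sinusoids of known frequencies. In general, the minimizer contains every harmonic of these frequencies, so it obeys no linear model of finite degree. Suppose the harmonics decay at an exponential rate $h$, as they do for analytic objectives, and let $\kappa$ be the condition ratio. We prove that the best dimension-independent guarantee on the error after $k$ steps is $\exp(-(\Gamma_\star+o(1))k^{1/(p+1)})$, where
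\[
\Gamma_\star=\Bigl((p+1)!\,(h/2)^p\log\tfrac{\sqrt\kappa+1}{\sqrt\kappa-1}\Bigr)^{1/(p+1)}.
\]
This holds for every aperiodic sinusoid when $p=1$, and for almost all frequencies when $p>1$. The limitation applies to nonlinear, adaptive, and randomized algorithms, even if the time variation enters only through a sinusoidal linear term. We attain it with a globally convergent heavy-ball method in which the unit delay is replaced by an averaged Kalman predictor.
\end{abstract}

\section{Introduction}

An algorithm for time-varying optimization receives one gradient of each objective in a sequence and must follow the moving minimizer~\cite{survey}. Exact tracking becomes possible when a model of the motion is built into the algorithm~\cite{BCZ,IMP}. The natural question is then how quickly the error can vanish.

The known answers concern quadratics with a constant Hessian whose linear term has $n$ modes. Van Scoy and Bianchin~\cite{VB25} showed that linear time-invariant (LTI) algorithms of minimal order cannot improve on the linear rate $(\frac{\kappa-1}{\kappa+1})^{1/n}$. For polynomial time variation and LTI algorithms of any order, the corresponding limit is $\rho^{1/n}$~\cite{WPS}, where, throughout this paper,
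\[
\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Acceleration and non-quadratic objectives are the two directions left open in~\cite{VB25}. The second changes the problem substantially. If the objective is not quadratic, or if its Hessian varies, a single sinusoid excites all of its harmonics. Unless the sinusoid is periodic in discrete time, these harmonics are distinct. Then $n=\infty$, and the bounds above do not say what can be achieved. We find the optimal rate in this case, including the constant in the exponent.

\medskip\noindent{\it Contributions.} The paper has three results.
\begin{enumerate}
\item We show that, in the worst case, no first-order algorithm has an error that decays as $\exp(-\Gamma k^{1/(p+1)})$ with $\Gamma$ larger than
\begin{equation}\label{eq:Gamma}
\Gamma_\star:=\bigl((p+1)!\,(h/2)^p\log(1/\rho)\bigr)^{1/(p+1)}
\end{equation}
(Theorem~\ref{thm:lower}). The hard instances can be taken to be those of~\cite{VB25}, plus an arbitrarily small, time-invariant, analytic perturbation.
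\item We construct one algorithm that attains $\Gamma_\star$ on the whole class (Theorem~\ref{thm:upper}). It achieves the full accelerated constant $\log(1/\rho)$, although consecutive Hessians need not be close and need not commute.
\item When the time variation has period $n$, we show that the same algorithm attains the linear rate $\rho^{1/n}$ and that this is optimal (Theorem~\ref{thm:periodic}). The case of one sinusoid is thereby settled for every frequency.
\end{enumerate}

\noindent{\it Related works.} The closest work is~\cite{VB26}, which considers smooth, strongly convex objectives driven by a linear exosystem. It shows that an LTI algorithm needs a pole at every harmonic, and it designs such algorithms by semidefinite programming. This requires finitely many harmonics. The resulting rates are computed numerically and depend irregularly on the frequency. The nonlinear internal models of~\cite{IMP} need no such restriction, but their design uses the map from the exosystem state to the minimizer. Here that map is the unknown. Without a model, there is a nonzero error floor~\cite{MBD}. The same paper shows that the heavy-ball method~\cite{Polyak} can diverge when the Hessian switches, which is the obstacle our design has to overcome.

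Several of our tools come from elsewhere. Kalman filters were proposed for time-varying quadratics in~\cite{CZ}. The M\"obius transformation in Section~\ref{sec:design} comes from gain-margin optimization; see~\cite{WCJG}. The determinant estimate in that section is of the kind used for Gaussian-process bandits~\cite{SKKS}, and averaging over large boxes is F\o lner's device~\cite{Folner}. Lower bounds for one linear system are classical~\cite{NY}; see~\cite{DEM,Shamir} for randomized methods. The reduction of adaptive methods to Krylov methods by rotational invariance follows an idea of~\cite{Chewi}.

\medskip\noindent{\it Notation:} We write $\T^p=(\R/2\pi\Z)^p$, $t_+=\max\{t,0\}$, and $|\alpha|=\sum_l|\alpha_l|$ for $\alpha\in\Z^p$. Real Hilbert spaces are complexified when needed. For a function $\xi(\theta)=\sum_\alpha c_\alpha e^{\ii\alpha\cdot\theta}$ with values in a Hilbert space, we set
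\[
\|\xi\|_h^2:=\sum_{\alpha\in\Z^p}e^{2h|\alpha|}\|c_\alpha\|^2 .
\]
The functions $\varphi_\alpha(\theta):=\cos(\alpha\cdot\theta)+\sin(\alpha\cdot\theta)$ form a real orthonormal basis. The change to this basis is unitary on each pair $\pm\alpha$, so the same formula for $\|\xi\|_h$ holds in it.

\section{Problem Setup}

Let $\X$ be a separable real Hilbert space, of finite or infinite dimension. At time $k=0,1,\dots$, the objective is
\begin{equation}\label{eq:objective}
f_k(x)=f(x,k\omega),\qquad f:\X\times\T^p\to\R,
\end{equation}
where $\omega\in\T^p$ is the vector of frequencies. An unknown initial phase can be absorbed into $f$. Gradients and Hessians are taken with respect to $x$.

\begin{assumption}[Curvature]\label{as:curv}
Each $f(\cdot,\theta)$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f\preceq LI$ with $0<\mu<L$. Let $x^\star(\theta)$ denote the minimizer. For some $H>0$, the Hessian is $H$-Lipschitz in operator norm, with respect to $\|x-x'\|+\dist(\theta,\theta')$, on the set $\{(x,\theta):\|x-x^\star(\theta)\|\le1\}$.
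\end{assumption}

\begin{assumption}[Decay of the harmonics]\label{as:harm}
For a given $h>0$ and some $M>0$, we have $\|x^\star\|_h\le M$.
\end{assumption}

We call such an objective \emph{admissible}, and we write $\kappa:=L/\mu$ and $x_k^\star:=x^\star(k\omega)$. The parameters $\mu,L,\omega,h$ are known. The constants $M$ and $H$ need not be.

\begin{remark}[Analytic objectives]
Suppose $f$ is real-analytic on $\R^d\times\T^p$ and $\mu I\preceq\nabla^2f\preceq LI$. The implicit function theorem shows that $x^\star$ is real-analytic. Hence $f$ is admissible for every $h$ smaller than the half-width of a complex strip to which $x^\star$ extends.
\end{remark}

\begin{example}[Oscillating Hessian]\label{ex:hess}
Let $f(x,\theta)=\frac12\langle x,(A_0+A_1\cos\theta)x\rangle+\langle b,x\rangle$, where $A_0\pm A_1$ have spectra in $[\mu,L]$. Then $\|A_0^{-1/2}A_1A_0^{-1/2}\|\le\frac{\kappa-1}{\kappa+1}$. For $|t|\le\frac{\kappa-1}{\kappa+1}$, the Fourier coefficients of $1/(1+t\cos\theta)$ are $O(\rho^{|\alpha|})$. Thus $f$ is admissible for every $h<\log(1/\rho)$.
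\end{example}

\begin{definition}[First-order algorithm]
A \emph{first-order algorithm} selects $x_k\in\X$ as a measurable function of a random seed and of the observations $(f_j(x_j),\nabla f_j(x_j))_{j<k}$. We write $g_k:=\nabla f_k(x_k)$ and $e_k:=x_k-x_k^\star$.
\end{definition}

\begin{definition}[Convergence exponent]
The \emph{convergence exponent} of a run is
\[
\Gamma:=\liminf_{k\to\infty}\ k^{-1/(p+1)}\log\bigl(1/\|e_k\|\bigr).
\]
\end{definition}

A larger exponent is better, and linear convergence corresponds to $\Gamma=\infty$. To bound $\Gamma$, we need the harmonics to be distinguishable. Let
\[
\delta(Q):=\min_{0<|\alpha|\le Q}\dist(\alpha\cdot\omega,2\pi\Z).
\]

\begin{assumption}[Non-resonance]\label{as:nonres}
$\limsup_{Q\to\infty}Q^{p+1}\delta(Q)=\infty$.
\end{assumption}

\begin{remark}
For $p=1$, Assumption~\ref{as:nonres} holds whenever $\omega/2\pi$ is irrational, since $\delta(q-1)\ge\pi/q$ for each denominator $q>1$ of its continued fraction. For any $p$, it holds for almost every $\omega$. Indeed, the set where $\delta(Q)\le Q^{-p-1/2}$ has measure $O(Q^{-1/2})$, which is summable over powers of two. Our algorithm does not need this assumption.
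\end{remark}

\begin{problem}\label{prob}
Find the largest convergence exponent that a first-order algorithm can guarantee for all admissible objectives, regardless of the dimension of $\X$, and find an algorithm that guarantees it.
\end{problem}

\section{Preliminaries}

The number of $\alpha$ with $h|\alpha|\le\ell$ is asymptotic to $(2\ell/h)^p/p!$. Integrating in $\ell$ gives
\begin{equation}\label{eq:W}
W(\ell):=\sum_{\alpha\in\Z^p}(\ell-h|\alpha|)_+\ \sim\ \frac{(2/h)^p\,\ell^{p+1}}{(p+1)!}
=\Bigl(\frac{\ell}{\Gamma_\star}\Bigr)^{p+1}\log\frac1\rho .
\end{equation}
This is the leading term of the metric entropy of scalar analytic functions at accuracy $e^{-\ell}$; compare~\cite{KT}. We also use the heavy-ball stepsize $\tau:=4/(\sqrt L+\sqrt\mu)^2$, which satisfies
\begin{equation}\label{eq:tau}
\tau\mu=(1-\rho)^2,\qquad \tau L=(1+\rho)^2 .
\end{equation}

The first lemma, an inequality of Ingham type~\cite{Ingham}, says that accurate tracking on a short window reveals each harmonic.

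\begin{lemma}[Recovery of the harmonics]\label{lem:recover}
Let $\delta(Q)>0$, and let $N$ and $m\ge9/\delta(Q)$ be integers. There is a linear map from $(x_k)_{|k-N|<m}$ to $(\hat a_\alpha)_{|\alpha|\le Q/2}$ such that, for every $\xi=\sum_{|\alpha|\le Q/2}a_\alpha\varphi_\alpha$,
\[
\max_\alpha\|\hat a_\alpha-a_\alpha\|\le2\max_{|k-N|<m}\|x_k-\xi(k\omega)\| .
\]
\end{lemma}

\begin{proof}
The weights $\pi_k=(1-|k-N|/m)_+/m$ sum to one. By Fej\'er's formula, $|\sum_k\pi_ke^{\ii kt}|\le\pi^2/(mt)^2$ for $0<|t|\le\pi$. The frequencies $\alpha\cdot\omega$ with $|\alpha|\le Q/2$ are $\delta(Q)$-separated modulo $2\pi$. The weighted Gram matrix of the sequences $e^{\ii k\alpha\cdot\omega}$ therefore has unit diagonal, and its absolute off-diagonal row sums are at most
\[
2\sum_{s\ge1}\frac{\pi^2}{(ms\,\delta(Q))^2}\le\frac{\pi^4}{243}<\frac12 .
\]
Its eigenvalues are thus at least $1/2$, and the same holds in the basis $\varphi_\alpha$. The weighted least-squares fit then satisfies $\sum_\alpha\|\hat a_\alpha-a_\alpha\|^2\le2\sum_k\pi_k\|x_k-\xi(k\omega)\|^2$.
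\end{proof}

The second lemma says that one matrix--vector product gains at most a factor $\rho$, which must be shared among all unknowns.

\begin{lemma}[Cost of several linear systems]\label{lem:matvec}
Let $n,N\ge1$ and $\varepsilon>0$. For some $d$, there are a random symmetric $A\in\R^{d\times d}$ with spectrum in $[\mu,L]$ and random unit vectors $\eta_1,\dots,\eta_n$ with the following property. Suppose a randomized procedure is given all vectors $A\eta_i$ and all numbers $\langle\eta_i,A\eta_{i'}\rangle$, multiplies $A$ by $N$ adaptively chosen vectors, and returns $\hat\eta_1,\dots,\hat\eta_n$. Then, with probability at least $1-\varepsilon$,
\[
\prod_{i=1}^n\|\hat\eta_i-\eta_i\|\ge2^{-n}\rho^{2n+N}.
\]
\end{lemma}

\begin{proof}
Let $\lambda(u):=(1+\rho^2-\rho u-\rho/u)/\tau$. By~\eqref{eq:tau}, this function maps the unit circle onto $[\mu,L]$, and $\lambda(\rho)=0$. Let $\nu$ be the image under $\lambda$ of the Poisson measure of the point $\rho$. If $P$ is a polynomial of degree at most $D$ with $P(0)=1$, then $u^DP(\lambda(u))$ is a polynomial in $u$ with value $\rho^D$ at $u=\rho$. The Poisson--Jensen inequality gives
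\begin{equation}\label{eq:BW}
\int\log|P|\,d\nu\ge D\log\rho .
\end{equation}

Let $\Lambda$ be a diagonal matrix with entries in $[\mu,L]$ whose empirical distribution tends to $\nu$ as $d\to\infty$. Let $\eta_1',\dots,\eta_n'$ be uniform on the unit sphere and let $O$ be a uniformly distributed orthogonal matrix, all independent. Set $A=O^\top\Lambda O$ and $\eta_i=O^\top\eta_i'$. We treat the outputs as $n$ further queries. Denote all queries by $v_1,\dots,v_{N+n}$, and put $v_j'=Ov_j$.

Condition on the seed and on the $\eta_i'$. The interaction uses $O$ only by applying $O$ or $O^\top$ to vectors determined by the past, because $A\eta_i=O^\top(\Lambda\eta_i')$ and $Av_j=O^\top(\Lambda v_j')$. Conditioning a uniformly distributed isometry on the image or preimage of one vector leaves it uniformly distributed between the orthogonal complements. Hence, given the past, the component of $v_j'$ orthogonal to
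\[
\operatorname{span}\{\Lambda\eta_i',\ v_l',\ \Lambda v_l' : i\le n,\ l<j\}
\]
is zero or has a uniformly distributed direction. After enlarging the probability space, we may write this component as a multiple of the projection of a vector $\zeta_j$ that is uniform on the sphere and independent of the past. By induction, $v_j'$ is a linear combination of the $\Lambda\eta_i'$, the $\Lambda v_l'$ with $l<j$, and $\zeta_1,\dots,\zeta_j$.

Expanding this recursion gives
\[
v_j'=\sum_iP_{ij}(\Lambda)\eta_i'+\sum_l\tilde P_{lj}(\Lambda)\zeta_l ,
\]
with random polynomials of degree at most $N+n$. The $n\times(2n+N)$ matrix $X(\lambda):=[\,I_n\ \ P(\lambda)\,]$ satisfies $X=J+\lambda XK$, where $J=[\,I_n\ \ 0\,]$ and $K$ is strictly upper triangular. Let $R(\lambda)$ be $I_n$ minus the last $n$ columns of $P(\lambda)$. Then $R(0)=I_n$ and $R=J(I-\lambda K)^{-1}Y$ for a constant matrix $Y$. Since $\det(I-\lambda K)=1$,
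\[
\det R(\lambda)=\det\begin{bmatrix}I-\lambda K&Y\\-J&0\end{bmatrix},
\]
so $\det R$ has degree at most $2n+N$.

Consider the Gram matrix of the vectors $\Lambda^s\eta_i'$ and $\Lambda^s\zeta_l$ with $0\le s\le N+n$. Its law does not depend on the procedure. As $d\to\infty$, it converges in probability to the positive definite matrix $[\int\lambda^{s+s'}d\nu]\otimes I$. Fix $d$ so large that it dominates one quarter of this limit with probability at least $1-\varepsilon$. On that event, whatever the polynomials are,
\[
\|\hat\eta_i-\eta_i\|^2\ge\tfrac14\int\|R_i\|^2\,d\nu ,
\]
where $R_i$ is the $i$th column of $R$. The inequalities of Jensen and Hadamard, followed by~\eqref{eq:BW}, give
\[
\prod_i\int\|R_i\|^2\,d\nu\ \ge\ \exp\int\log|\det R|^2\,d\nu\ \ge\ \rho^{2(2n+N)} . \qedhere
\]
\end{proof}

\section{Bound on the Worst-Case Convergence Exponent}

We now show that $\Gamma_\star$ cannot be exceeded, even on two narrow families of objectives.

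\begin{theorem}[Bound on the convergence exponent]\label{thm:lower}
Let Assumption~\ref{as:nonres} hold, let $\X$ be infinite-dimensional, and fix any first-order algorithm.
\begin{enumerate}
\item[(i)] There is an admissible quadratic objective with constant Hessian on which $\Gamma\le\Gamma_\star$ almost surely.
\item[(ii)] For every $\Gamma'>\Gamma_\star$, there is an admissible objective $f_k(x)=F(x)+\langle b_k,x\rangle$ on which $\Gamma\le\Gamma'$ almost surely. Here $F$ is real-analytic, and $b_k$ obeys the linear recurrence with characteristic polynomial $\prod_{l=1}^p(z^2-2\cos(\omega_l)z+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $Q_j\ge j^2$ with $Q_j^{p+1}\delta(Q_j)\to\infty$. Let $\mathcal I_j=\{\alpha:|\alpha|\le Q_j/2\}$, and set
\[
n_j=|\mathcal I_j|,\qquad \ell_j=\frac{hQ_j}{2},\qquad
N_j=\Bigl\lceil\frac{W(\ell_j)}{\log(1/\rho)}\Bigr\rceil,\qquad
m_j=\Bigl\lceil\frac{9}{\delta(Q_j)}\Bigr\rceil .
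\]
By~\eqref{eq:W}, $\ell_j\sim\Gamma_\star N_j^{1/(p+1)}$ and $m_j=o(N_j)$. Discarding initial terms, we may assume $m_j\le N_j$.

Independently for each $j\ge1$, take $A_j$ and $(\eta_{j,\alpha})_{\alpha\in\mathcal I_j}$ in $\R^{d_j}$ from Lemma~\ref{lem:matvec}, with $n_j$ unknowns, $N_j+m_j$ products, and $\varepsilon=2^{-j}$. Identify $\X$ with $\bigoplus_j\R^{d_j}$, and define
\[
A=\bigoplus_jA_j,\qquad \xi=\bigoplus_j\xi_j,\qquad
\xi_j=\frac{2^{-j}}{\sqrt{n_j}}\sum_{\alpha\in\mathcal I_j}e^{-h|\alpha|}\eta_{j,\alpha}\,\varphi_\alpha .
\]
Then $\|\xi\|_h\le1$. The objective $f(x,\theta)=\frac12\langle x,Ax\rangle-\langle A\xi(\theta),x\rangle$ is admissible and has minimizer $\xi$.

Fix $j$, and regard all other blocks as part of the seed. Each oracle call can be simulated from the vectors $A_j\eta_{j,\alpha}$ and one product with $A_j$. Run the algorithm for $N_j+m_j$ steps, and apply Lemma~\ref{lem:recover} to the $j$th block of its iterates. This is a procedure of the kind in Lemma~\ref{lem:matvec}, and its estimates satisfy
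\[
\frac{2^{-j}}{\sqrt{n_j}}\,e^{-h|\alpha|}\,\|\hat\eta_{j,\alpha}-\eta_{j,\alpha}\|\le2E_j,
\qquad E_j:=\max_{|k-N_j|<m_j}\|e_k\| .
\]
Take the geometric mean over $\alpha\in\mathcal I_j$. With probability at least $1-2^{-j}$,
\[
E_j\ge\frac{2^{-j-2}\rho^2}{\sqrt{n_j}}
\exp\Bigl(-\frac1{n_j}\Bigl[\sum_{\alpha\in\mathcal I_j}h|\alpha|+(N_j+m_j)\log\frac1\rho\Bigr]\Bigr).
\]
Since $W(\ell_j)=n_j\ell_j-\sum_{\mathcal I_j}h|\alpha|$, the bracket equals $(1+o(1))n_j\ell_j$. The prefactor is $e^{-o(\ell_j)}$. By the Borel--Cantelli lemma, almost surely there are times $k\sim N_j$, for all large $j$, at which
\[
\log(1/\|e_k\|)\le(1+o(1))\ell_j=(\Gamma_\star+o(1))\,k^{1/(p+1)} .
\]
Thus $\Gamma\le\Gamma_\star$ almost surely. By Fubini's theorem, some fixed objective has this property for almost every seed.

(ii) Choose $\mu<\mu'<L'<L$ so that the constant~\eqref{eq:Gamma} for the ratio $L'/\mu'$ is at most $\Gamma'$. Construct $A$ and $\xi=\sum_\alpha c_\alpha e^{\ii\alpha\cdot\theta}$ as in (i), for the interval $[\mu',L']$. We add a variable $y\in\mathbb C^p\cong\R^{2p}$ and write $x=(y,z)$. Define
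\[
\Xi(y):=\sum_\alpha c_\alpha\prod_{l=1}^pw_l^{(\alpha_l)_+}\,\bar w_l^{(-\alpha_l)_+},
\qquad w_l:=\frac{2y_l}{1+|y_l|^2}.
\]
We have $|w_l|\le1$, $\|c_\alpha\|\le e^{-h|\alpha|}$, and $c_{-\alpha}=\bar c_\alpha$. Hence $\Xi$ is real and real-analytic, and its derivatives of each order are bounded by deterministic constants. Moreover, $\Xi(e^{\ii\theta})=\xi(\theta)$, where $e^{\ii\theta}$ is taken componentwise.

Let $q(z):=\frac12\langle z,Az\rangle$ and $u:=z-\epsilon\,\Xi(y)$, where $\epsilon>0$ is small. Set
\[
F(y,z):=\frac{\mu'}2\|y\|^2+q(z)+e^{-q(u)}\bigl(q(u)-q(z)\bigr),\qquad
f(x,\theta):=F(y,z)-\mu'\langle e^{\ii\theta},y\rangle ,
\]
with the inner product of $\R^{2p}$. The linear term obeys the stated recurrence. The last term of $F$ equals
\[
-e^{-q(u)}\bigl(\epsilon\langle u,A\Xi(y)\rangle+\epsilon^2q(\Xi(y))\bigr).
\]
Because $q(u)\ge\mu\|u\|^2/2$, this term and its derivatives up to order three are uniformly $O(\epsilon)$. Assumption~\ref{as:curv} therefore holds for a small deterministic $\epsilon$. Next,
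\[
F-\tfrac{\mu'}2\|y\|^2=(1-e^{-q(u)})\,q(z)+e^{-q(u)}q(u)
\]
is nonnegative and vanishes when $u=0$. The minimizer is thus $(e^{\ii\theta},\epsilon\,\xi(\theta))$, and Assumption~\ref{as:harm} holds.

Finally, $q(u)=q(z)-\epsilon\langle z,A\Xi(y)\rangle+\epsilon^2q(\Xi(y))$. The value and gradient of $f$ at $(y,z)$ can therefore be computed from $Az$, the vectors $A_j\eta_{j,\alpha}$, and the numbers $\langle\eta_{j,\alpha},A_j\eta_{j,\alpha'}\rangle$. Each oracle call again costs one product in Lemma~\ref{lem:matvec}, and the argument of (i) applies to the sequence $z_k/\epsilon$.
\end{proof}

Theorem~\ref{thm:lower} has a simple reading. Harmonic $\alpha$ starts at size $e^{-h|\alpha|}$, and bringing it down to $e^{-\ell}$ takes $(\ell-h|\alpha|)_+/\log(1/\rho)$ gradients. These costs add up to $W(\ell)/\log(1/\rho)$. The same accounting for $n$ modes of equal size gives the $n$th roots of~\cite{VB25,WPS}. Part (ii) shows that linear convergence for a model of finite degree is fragile, since a small analytic perturbation of the quadratic rules it out for every algorithm.

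\begin{remark}[Role of the dimension]
As in the static theory~\cite{NY}, the dimension must be large compared with the number of steps. The bound in (i) near time $N_j$ uses only the block $\R^{d_j}$. It therefore also limits any guarantee on $\R^d$ that is uniform in $d$ and in the objective, for fixed $M$ and $H$. We make no claim of optimality for fixed $d$ as $k\to\infty$.
\end{remark}

\section{Algorithm Design via Averaged Prediction}\label{sec:design}

If $T$ is the unit delay, the heavy-ball method reads
\begin{equation}\label{eq:HB}
x=T\bigl((1+\rho^2)x-\tau g-\rho^2Tx\bigr).
\end{equation}
We keep this equation and replace $T$ by a strictly lower triangular matrix that acts on the time index. It must predict the minimizer well, have gain below $1/\rho$, and nearly commute with the varying Hessian. A Kalman predictor provides the first two properties. Both are preserved by averaging, which provides the third.

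\subsection{Step 1: the predictor}

A \emph{schedule} is a nonincreasing sequence $r_0\ge r_1\ge\cdots$ in $(\rho,1)$. Define
\[
\Psi_{k\alpha}:=e^{-h|\alpha|}e^{\ii k\alpha\cdot\omega},\qquad
\Sigma_{kj}:=(\Psi\Psi^*)_{kj}=\prod_{l=1}^p\frac{\sinh 2h}{\cosh2h-\cos((k-j)\omega_l)} .
\]
For design purposes only, let $(\chi_k)$ be a centered scalar Gaussian sequence with the stationary covariance $\Sigma$. Let $y_k$ be $\chi_k$ plus independent centered Gaussian noise of variance $\sigma_k^2$, where, recursively,
\begin{equation}\label{eq:sigma}
s_k^2:=\operatorname{Var}(\chi_k\mid y_0,\dots,y_{k-1}),\qquad
\sigma_k^2:=\frac{r_k^2}{1-r_k^2}\,s_k^2 .
\end{equation}
All of these numbers are positive. Let $\Pi$ be the strictly lower triangular matrix with $(\Pi y)_k=\mathbb E[y_k\mid y_0,\dots,y_{k-1}]$. For sequences in $\X$, we use the weighted norms
\[
\|u\|_{[N]}^2:=\sum_{k<N}\|u_k\|^2/\sigma_k^2
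\]
and the induced operator norms. We identify a function $\xi$ on $\T^p$ with the sequence $\xi(k\omega)$.

\begin{lemma}[Properties of the predictor]\label{lem:pred}
The following hold for every $\omega$ and every schedule.
\begin{enumerate}
\item[(P1)] Let $\rho<r\le r_{N-1}$. The strictly lower triangular matrix $T:=\Pi\,(I-r^2(I-\Pi))^{-1}$ satisfies
\[
\|T\|_{[N]}\le1/r,\qquad \|(I-T)\xi\|_{[N]}\le(2/\rho)\|\xi\|_h\quad\text{for all }\xi .
\]
\item[(P2)] The sequence $\sigma_k$ is nonincreasing and tends to zero. If $r_k\to\rho$, then
\[
\liminf_{k\to\infty}k^{-1/(p+1)}\log(1/\sigma_k)\ge\Gamma_\star .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict all matrices to the times $k<N$, and let $D=\diag(\sigma_k)$. The innovations $((I-\Pi)y)_k$ are independent, with variances $s_k^2+\sigma_k^2=\sigma_k^2/r_k^2$. Hence
\begin{equation}\label{eq:innov}
(I-\Pi)(\Psi\Psi^*+D^2)(I-\Pi)^\top=\diag(\sigma_k^2/r_k^2).
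\end{equation}

(P1) Let $V=r(I-\Pi)$. By~\eqref{eq:innov}, $V(\Psi\Psi^*+D^2)V^\top\preceq D^2$. Thus $D^{-1}VD$ and $D^{-1}V\Psi$ are contractions, which means that
\[
\|V\|_{[N]}\le1,\qquad \|V\xi\|_{[N]}\le\|\xi\|_h .
\]
We have $rT=(rI-V)(I-rV)^{-1}$, and
\[
\|(I-rV)u\|_{[N]}^2-\|(rI-V)u\|_{[N]}^2=(1-r^2)\bigl(\|u\|_{[N]}^2-\|Vu\|_{[N]}^2\bigr)\ge0 .
\]
This proves the first bound. The second follows from $I-T=\frac{1-r^2}{r}(I-rV)^{-1}V$ and $\|(I-rV)^{-1}\|_{[N]}\le1/(1-r)$.

(P2) Suppose $\sigma_0\ge\dots\ge\sigma_k$, and estimate $\chi_{k+1}$ by $\sum_{j<k}\Pi_{kj}y_{j+1}$. By stationarity,
\[
s_{k+1}^2\le\operatorname{Var}\Bigl(\chi_k-\sum_{j<k}\Pi_{kj}\chi_j\Bigr)+\sum_{j<k}\Pi_{kj}^2\sigma_{j+1}^2\le s_k^2 .
\]
Since $r_{k+1}\le r_k$, we get $\sigma_{k+1}\le\sigma_k$, and monotonicity follows by induction.

Taking determinants in~\eqref{eq:innov} gives
\begin{equation}\label{eq:det}
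\prod_{k<N}r_k^{-2}=\det(I+D^{-1}\Sigma D^{-1}).
\end{equation}
Define $\ell$ by $e^{2\ell}=N/\sigma_{N-1}^2$. By monotonicity, the diagonal entries of $\Psi^*D^{-2}\Psi$ are at most $e^{2(\ell-h|\alpha|)}$. Apply the identity $\det(I+GG^*)=\det(I+G^*G)$ and Hadamard's inequality to finitely many columns of $D^{-1}\Psi$, and pass to the limit. This gives
\[
\sum_{k<N}\log\frac1{r_k}\le\frac12\sum_\alpha\log\bigl(1+e^{2(\ell-h|\alpha|)}\bigr).
\]
The left side is at least $N\log(1/r_0)$, so $\ell\to\infty$ as $N\to\infty$. Since $\frac12\log(1+e^{2t})\le t_++e^{-2|t|}$, the right side is at most $W(\ell)+O(\ell^{p-1})$. By~\eqref{eq:W}, $\ell$ grows at least like a multiple of $N^{1/(p+1)}$. If $r_k\to\rho$, then $\ell\ge(\Gamma_\star-o(1))N^{1/(p+1)}$. Both remaining claims follow from $\log(1/\sigma_{N-1})=\ell-\frac12\log N$.
\end{proof}

\subsection{Step 2: averaging over the harmonics}

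For $\beta\in\Z^p$, let $S_\beta:=\diag(e^{\ii k\beta\cdot\omega})$. This operator is unitary for each weighted norm. Given an integer $a\ge0$, let $\mathcal B=\{-a,\dots,a\}^p$ and
\begin{equation}\label{eq:avg}
\bar T:=\frac1{|\mathcal B|}\sum_{\beta\in\mathcal B}S_\beta TS_\beta^*,
\qquad\text{that is,}\qquad
\bar T_{kj}=\frac{T_{kj}}{|\mathcal B|}\sum_{\beta\in\mathcal B}\cos\bigl((k-j)\beta\cdot\omega\bigr).
\end{equation}
The matrix $\bar T$ is real and strictly lower triangular. It favors those past times at which the phase, and hence the Hessian, was close to its present value. Let
\[
A(\theta):=\nabla^2f(x^\star(\theta),\theta),\qquad \mathcal A:=\diag(A(k\omega)),\qquad
\mathcal P:=I-\bar T\bigl((1+\rho^2)I-\tau\mathcal A\bigr)+\rho^2\bar T^2 .
\]
The operator $\mathcal P$ plays the role of the closed-loop characteristic polynomial.

\begin{lemma}[Stability under a varying Hessian]\label{lem:avg}
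Let $r\in(\rho,1)$ and $c:=\frac12(1-\rho/r)^2$. There is an integer $a$, depending only on $r,\mu,L,h,p,M,H$, with the following property. For every $\omega$, every schedule, every $N$ with $r\le r_{N-1}$, and every objective that is admissible with constants $M$ and $H$,
\[
\|\bar T\|_{[N]}\le\frac1r,\qquad
\|(I-\bar T)x^\star\|_{[N]}\le\frac{2e^{hpa}M}{\rho},\qquad
c\,\|u\|_{[N]}\le\|\mathcal Pu\|_{[N]}\le4\|u\|_{[N]}\quad\text{for all }u .
\]
\end{lemma}

\begin{proof}
We omit the subscript $[N]$. The first bound follows from (P1) and the triangle inequality. The sequence $S_\beta^*x^\star$ samples the function $e^{-\ii\beta\cdot\theta}x^\star(\theta)$, whose $h$-norm is at most $e^{h|\beta|}M\le e^{hpa}M$. The second bound thus also follows from (P1).

Set $U=\rho\bar T$, so that $\|U\|\le\rho/r<1$. By~\eqref{eq:tau}, the operator $B(\theta):=((1+\rho^2)I-\tau A(\theta))/(2\rho)$ is a self-adjoint contraction. Hence
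\[
Z(\theta):=B(\theta)+\ii\,(I-B(\theta)^2)^{1/2}
\]
is unitary, and $Z+Z^*=2B$. We use the same letters for the block-diagonal operators with blocks $B(k\omega)$ and $Z(k\omega)$. Then
\[
\mathcal P=I-2UB+U^2=(I-UZ)(I-Z^*U)-(UZ^*-Z^*U).
\]
The first expression gives $\|\mathcal P\|\le4$. In the second, $\|(I-UZ)(I-Z^*U)u\|\ge(1-\rho/r)^2\|u\|=2c\|u\|$. It remains to choose $a$ so that $\|UZ^*-Z^*U\|\le c$.

By Assumption~\ref{as:harm}, $x^\star$ is Lipschitz with a constant that depends only on $M,h,p$. By Assumption~\ref{as:curv}, $B$ is then Lipschitz as well. Positive semidefinite operators satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$. Thus $Z^*$ is $\frac12$-H\"older in operator norm, with a constant that depends only on $\mu,L,h,p,M,H$. For some $m$ depending only on these quantities and $c$, the Fej\'er mean
\[
G(\theta)=\sum_{\gamma\in\{-m,\dots,m\}^p}G_\gamma e^{\ii\gamma\cdot\theta}
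\]
of $Z^*$ satisfies $\sup_\theta\|G(\theta)-Z(\theta)^*\|\le c/4$. Its coefficients satisfy $\|G_\gamma\|\le1$.

Each $G_\gamma$ acts only on $\X$, so it commutes with $U$. Moreover, $S_\gamma US_\gamma^*$ is the average of the contractions $\rho S_\beta TS_\beta^*$ over the shifted box $\mathcal B+\gamma$. Consequently,
\[
\|US_\gamma-S_\gamma U\|\le\frac{|\mathcal B\,\triangle\,(\mathcal B+\gamma)|}{|\mathcal B|}\le\frac{2pm}{2a+1},
\qquad\text{and so}\qquad
\|UZ^*-Z^*U\|\le\frac c2+(2m+1)^p\,\frac{2pm}{2a+1}.
\]
The last expression is at most $c$ when $a$ is large.
\end{proof}

Averaging worsens the prediction error by the factor $e^{hpa}$. This factor does not grow with time, so it does not affect the exponent.

\subsection{Step 3: the algorithm}

Suppose first that $M$ and $H$ are known. Let
\[
\rho_0:=\frac{\kappa-1}{\kappa+1},\qquad
\bar r_0:=\frac{1+\rho_0}2,\qquad
\bar r_j:=\rho+2^{-j}(\bar r_0-\rho).
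\]
For $j\ge1$, let $a_j$ and $c_j$ be given by Lemma~\ref{lem:avg} with $r=\bar r_j$, and let $a_0=0$. Define
\begin{equation}\label{eq:C}
C_0:=\frac{2M/\rho}{1-\rho_0/\bar r_0},\qquad
C_j:=\frac2{c_j}\Bigl[\Bigl(4+\frac{\tau L}\rho\Bigr)C_{j-1}+\frac{4e^{hpa_j}M}\rho\Bigr].
\end{equation}
We divide time into epochs $[k_j,k_{j+1})$ with $k_0=0$, and we use the schedule $r_k=\bar r_j$ in epoch $j$. For $j\ge1$, let $k_j$ be the least integer larger than $k_{j-1}$ such that
\begin{equation}\label{eq:switch}
k_j\ge C_j\qquad\text{and}\qquad C_j\,\sigma_{k_j-1}\le\min\Bigl\{1,\frac{\rho c_j}{2\tau H}\Bigr\}.
\end{equation}
This integer exists. Indeed, $C_j$ does not depend on the switching times, and (P2) shows that $\sigma_k$ would tend to zero if epoch $j-1$ never ended.

Let $\bar T_j$ be the matrix~\eqref{eq:avg} with $r=\bar r_j$ and $a=a_j$. The algorithm is
\begin{equation}\label{eq:alg}
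x_k=
\begin{cases}
\bigl[\bar T_0\bigl(x-\tfrac2{L+\mu}\,g\bigr)\bigr]_k&\text{in epoch }0,\\[4pt]
\bigl[\bar T_j\bigl((1+\rho^2)x-\tau g-\rho^2\bar T_jx\bigr)\bigr]_k&\text{in epoch }j\ge1 .
\end{cases}
\end{equation}
Each iterate is a linear combination of earlier iterates and gradients, with scalar coefficients that can be computed offline.

\begin{theorem}[Attainment of the bound]\label{thm:upper}
For every $\omega\in\T^p$, there is a deterministic first-order algorithm, depending only on $\mu,L,\omega,h$, that achieves $\Gamma\ge\Gamma_\star$ on every admissible objective. If $M$ and $H$ are known, the linear algorithm~\eqref{eq:alg} satisfies
\[
\|e_k\|\le k\,\sigma_k\le\exp\bigl(-(\Gamma_\star-o(1))\,k^{1/(p+1)}\bigr),\qquad k\ge k_1,
\]
uniformly in $\X$ and in the objective.
\end{theorem}

\begin{proof}
We prove by induction on $j$ that $\|e\|_{[k_{j+1}]}\le C_j$. Write $g_k=\bar A_ke_k$, where $\bar A_k$ is the average of the Hessian of $f_k$ on the segment from $x_k^\star$ to $x_k$. Its spectrum lies in $[\mu,L]$.

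In epoch $0$, we have $e=\bar T_0(e-\frac2{L+\mu}g)-(I-\bar T_0)x^\star$ and $\|e_k-\frac2{L+\mu}g_k\|\le\rho_0\|e_k\|$. By (P1),
\[
\|e\|_{[k_1]}\le(\rho_0/\bar r_0)\,\|e\|_{[k_1]}+2M/\rho ,
\]
so $\|e\|_{[k_1]}\le C_0$.

Now let $j\ge1$, and put $w:=g-\mathcal Ae$. By Assumption~\ref{as:curv}, $\|w_k\|\le L\|e_k\|$ always, and $\|w_k\|\le H\|e_k\|^2$ whenever $\|e_k\|\le1$. Substituting $x=e+x^\star$ into~\eqref{eq:alg} gives
\begin{equation}\label{eq:loop}
(\mathcal Pe)_k=-\bigl[(I-\rho^2\bar T_j)(I-\bar T_j)x^\star+\tau\bar T_jw\bigr]_k,\qquad k_j\le k<k_{j+1},
\end{equation}
where $\mathcal P$ is formed with $\bar T_j$.

We show that $\|e\|_{[N]}\le C_j$ for $k_j\le N\le k_{j+1}$, by a second induction on $N$. For $N=k_j$, this holds because $C_{j-1}\le C_j$. Let $N>k_j$ and assume $\|e\|_{[N-1]}\le C_j$. For $k_j\le k<N-1$, monotonicity of $\sigma_k$ gives $\|e_k\|\le C_j\sigma_{k_j-1}$. Hence, by~\eqref{eq:switch},
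\[
\|w\|_{[N-1]}\le LC_{j-1}+\frac{\rho c_j}{2\tau}\,C_j .
\]
The matrix $\bar T_j$ is strictly lower triangular, so $\|\bar T_jw\|_{[N]}\le\|w\|_{[N-1]}/\rho$. Also, $\|I-\rho^2\bar T_j\|_{[N]}\le2$. We bound $\mathcal Pe$ by Lemma~\ref{lem:avg} before time $k_j$, and by~\eqref{eq:loop} from then on. The lower bound in Lemma~\ref{lem:avg} and the definition~\eqref{eq:C} give
\[
c_j\|e\|_{[N]}\le\|\mathcal Pe\|_{[N]}
\le4C_{j-1}+\frac{4e^{hpa_j}M}\rho+\frac{\tau L}\rho\,C_{j-1}+\frac{c_j}2\,C_j=c_jC_j .
\]
This completes both inductions. In epoch $j\ge1$, we obtain $\|e_k\|\le C_j\sigma_k\le k\sigma_k$. Since $r_k\to\rho$, (P2) gives the stated bound.

If $M$ and $H$ are unknown, run~\eqref{eq:alg} with the guess $M=H=1$. Whenever $\|g_k\|>LC_j\sigma_k$ in some epoch $j$, double the guess, reset the clock, and start again. Resetting the clock shifts the phase of $f$, which leaves $M$ and $H$ unchanged. By the first part of the proof, no restart occurs once the guess exceeds both true constants. There is therefore a last run. In that run, $\|e_k\|\le\|g_k\|/\mu\le\kappa k\sigma_k$ for all large $k$, with $k$ measured on the new clock. A fixed time shift does not change the exponent, so $\Gamma\ge\Gamma_\star$.
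\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} solve Problem~\ref{prob} under Assumption~\ref{as:nonres}. For one sinusoid, $\Gamma_\star=\sqrt{h\log(1/\rho)}$. When $\kappa$ is large, reaching and maintaining accuracy $\varepsilon$ thus takes about $\frac{\sqrt\kappa}{2h}\log^2(1/\varepsilon)$ steps as $\varepsilon\to0$. In Example~\ref{ex:hess}, the error can be made $O(\rho^{t\sqrt k})$ for any prescribed $t<1$.

\section{Periodic Time Variation}

We finally treat the setting of~\cite{VB26}, in which only finitely many harmonics are distinct.

\begin{theorem}[Optimal rate in the periodic case]\label{thm:periodic}
Suppose the sequence $k\omega\in\T^p$ has least period $n$. On every admissible objective, the algorithm of Theorem~\ref{thm:upper} satisfies
\[
\limsup_{k\to\infty}\|e_k\|^{1/k}\le\rho^{1/n}.
\]
If $\X$ is infinite-dimensional, no first-order algorithm guarantees a smaller rate, even on either of the two families in Theorem~\ref{thm:lower}.
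\end{theorem}

\begin{proof}
The rows of $\Sigma$ repeat with period $n$, so its rank is at most $n$. By~\eqref{eq:det},
\[
\prod_{k<N}r_k^{-2}\le\bigl(1+N\Sigma_{00}/\sigma_{N-1}^2\bigr)^n .
\]
Since $r_k\to\rho$, it follows that $\limsup\sigma_k^{1/k}\le\rho^{1/n}$. The bound $\|e_k\|\le\kappa k\sigma_k$ proves the first claim.

For the second, choose real trigonometric polynomials $\psi_1,\dots,\psi_n$ such that $\psi_i(k\omega)$ equals one if $k\equiv i\pmod n$ and zero otherwise. Repeat the proof of Theorem~\ref{thm:lower}(i) with $\xi_j=2^{-j}\sum_i\eta_{j,i}\psi_i$, where block $j$ comes from Lemma~\ref{lem:matvec} with $n$ unknowns and $j^2+n$ products. The $j$th blocks of $2^jx_k$, for $j^2\le k<j^2+n$, serve as estimates of the $\eta_{j,i}$. With probability at least $1-2^{-j}$, one of these times has
\[
\|e_k\|\ge2^{-j-1}\rho^{3+j^2/n}.
\]
Thus $\limsup\|e_k\|^{1/k}\ge\rho^{1/n}$ almost surely. The construction in Theorem~\ref{thm:lower}(ii) applies to this $\xi$ as well, because $\|\xi\|_h$ has a deterministic bound. Letting $\mu'\to\mu$ and $L'\to L$ gives the claim for the second family.
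\end{proof}

A sinusoidal linear term has a model of degree two. For non-quadratic objectives, however, the optimal rate is governed by the denominator of $\omega/2\pi$. This is consistent with the irregular dependence on the frequency that was observed numerically for LTI designs in~\cite{VB26}.

\section{Conclusions}

We have found the optimal convergence rate for tracking a strongly convex objective driven by sinusoids. Each gradient is worth a factor $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, and this gain must be shared among the harmonics of the minimizer. Periodic variation therefore permits a linear rate, while non-resonant variation permits only a stretched exponential with the constant~\eqref{eq:Gamma}. A non-quadratic objective or a varying Hessian costs nothing further, because the predictor can be averaged until it nearly commutes with the Hessian.

Several questions remain. For $p\ge2$, a null set of frequencies is covered by neither of our optimality statements, although the algorithm still applies. The algorithm needs to know $h$, it stores its whole history, and we have made no attempt to shorten its transient. It would also be useful to determine the optimal rate in fixed dimension, and for minimizers of finite smoothness.

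\end{document}
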